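\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{\bf The Range of Lancaster Sequences for Unequal Margins, with Bounds for Distance Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bivariate Lancaster distributions with polynomial eigenfunctions and unequal, unbounded margins. When the recurrence coefficients of the margins grow regularly on a common scale, we prove a necessary condition that sharpens the 1975 bound of Tyan and Thomas. We then determine the slowest possible exponential decay of a Lancaster sequence for every pair of unbounded Meixner margins. This settles a conjecture of Letac in each of its three cases. The known geometric sequences exhaust the extreme points for two Poisson margins. They do not do so for two different negative binomial margins of the same shape, or for a negative binomial and a gamma margin of the same shape. Finally, for every such Lancaster distribution with gamma, Poisson, or negative binomial margins, we show that the distance correlation lies between $\rho_1/12$ and $\rho_1$, where $\rho_1$ is the Pearson correlation.
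\end{abstract}

\section{Introduction}

The distributions of Lancaster \cite{L58,L75} are the bivariate laws whose canonical variables are the orthogonal polynomials of their margins. Such a law is determined by its margins and by its sequence $(\rho_n)$ of canonical correlations. Applications have been given by Diaconis, et al.\ \cite{DKS}, to Gibbs sampling; by Koudou, et al.\ \cite{KNP}, to copulas; and by Dueck, Edelmann, and Richards \cite{DER}, to the distance correlation of Sz\'ekely, et al.\ \cite{SRB}.

For real random variables with characteristic functions $\psi_X$, $\psi_Y$, and $\psi_{X,Y}$, the distance covariance $\V$ and the distance correlation $\mathcal R$ are given by
\[
\V^2(X,Y)=\frac1{\pi^2}\int_{\R^2}\frac{|\psi_{X,Y}(s,s')-\psi_X(s)\psi_Y(s')|^2}{s^2s'^2}\dd s\dd s',
\quad
\mathcal R^2(X,Y)=\frac{\V^2(X,Y)}{\V(X,X)\V(Y,Y)}.
\]
In \cite{DER}, $\V^2$ is expanded as a quadratic form in $(\rho_n)$ and evaluated for normal, gamma, Poisson, and negative binomial margins. The gamma margins there may differ, but the two discrete examples have identical margins. To extend that work to all Lancaster distributions with these margins, one must know which sequences $(\rho_n)$ can occur.

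This question is Lancaster's problem. Sarmanov and Bratoeva \cite{SB} solved it for normal margins, and Griffiths \cite{G} solved it for gamma margins. For identical Poisson or negative binomial margins, see Koudou \cite{K96,K98}; for general positivity criteria, see Szab{\l}owski \cite{Sz}. The basic necessary condition is due to Tyan and Thomas \cite{TT,TDT}: for unbounded margins, a normalized Lancaster sequence is a mixture of geometric sequences $(t^n)$ with $|t|\le1$.

For unequal margins, Koudou showed that $(t^n)$ is a Lancaster sequence on a shorter interval $0\le t\le t_0$ in three cases: two Poisson laws; two negative binomial laws of the same shape; and a negative binomial and a gamma law of the same shape. Letac \cite[Section 3]{Le} conjectured that, in each case, these are all the extreme Lancaster sequences. The difficulty lies between $t_0$ and $1$. In that range each geometric kernel takes negative values, but a mixture of kernels might still be nonnegative.

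We determine how far a mixture can reach. Theorem \ref{thm:main} is a new necessary condition for margins whose recurrence coefficients grow regularly on a common scale. In Letac's three cases it confines the mixing measure to $[0,t_*]$, where
\[
t_*=\frac{\text{the smaller of the two marginal skewness coefficients}}{\text{the larger of the two marginal skewness coefficients}}.
\]
For Poisson margins $t_*=t_0$, and the conjecture follows. In the other two cases $t_*>t_0$. Theorem \ref{thm:nb} shows that the bound $t_*$ is attained there, so the conjecture fails for every choice of unequal parameters. Theorem \ref{thm:all} gives the corresponding sharp bound for all pairs of unbounded Meixner margins.

We then return to distance correlation. In general, a Pearson correlation in $(-1,1)$ is compatible with any distance correlation in $(0,1)$ \cite{EMS}. Theorem \ref{thm:dcor} shows that, for Lancaster distributions with gamma, Poisson, or negative binomial margins, the two coefficients agree up to an absolute factor.

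\section{The Lancaster distributions}

Throughout, $\mu$ and $\nu$ are probability measures on $\R$ with unbounded supports and moments of all orders, and the polynomials are dense in $L^2(\mu)$ and $L^2(\nu)$. Their monic orthogonal polynomials satisfy
\begin{equation}\label{eq:rec}
xP_n=P_{n+1}+b_nP_n+a_n^2P_{n-1},\qquad yQ_n=Q_{n+1}+b'_nQ_n+a_n'^2Q_{n-1},
\end{equation}
where $a_n,a'_n>0$ for $n\ge1$. Then $\|P_n\|=a_1\cdots a_n$, and we put $p_n=P_n/\|P_n\|$ and $q_n=Q_n/\|Q_n\|$.

A pair $(X,Y)$ with margins $\mu$ and $\nu$ has a \emph{Lancaster distribution}, with \emph{Lancaster sequence} $(\rho_n)$, if $\E p_j(X)q_n(Y)=\rho_n\delta_{j,n}$ for all $j,n\ge0$. We do not require a joint density. Note that $\rho_1$ is the Pearson correlation. We define the \emph{rate} of the distribution to be
\[
r=\limsup_{n\to\infty}|\rho_n|^{1/n}\in[0,1].
\]

For fixed margins, the Lancaster sequences form a convex set that is closed under pointwise limits. There is also a \emph{product rule}: if $(\rho_n)$ is a Lancaster sequence for $(\mu,\nu)$ and $(\tilde\rho_n)$ is one for $(\nu,\tilde\nu)$, then $(\rho_n\tilde\rho_n)$ is one for $(\mu,\tilde\nu)$. To see this, join the two pairs so that the outer variables are conditionally independent given the middle one.

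By completeness of the polynomials,
\begin{equation}\label{eq:reg}
\E[Q_n(Y)\mid X=x]=\lambda_nP_n(x),\qquad \lambda_n=\rho_n\|Q_n\|/\|P_n\|,
\end{equation}
for all $n$ and all $x$ in a set $S$ with $\mu(S)=1$. The reverse regression has coefficients $\lambda'_n=\rho_n\|P_n\|/\|Q_n\|$. We need the following form of the theorem of Tyan and Thomas \cite{TT,TDT}, the idea of which goes back to \cite{SB}.

\begin{lemma}\label{lem:TT}
Let $(X,Y)$ have a Lancaster distribution, and suppose that $X$ and $Y$ are dependent.

{\rm(a)} The sequences $(\lambda_n)$ and $(\lambda'_n)$ are the moments of compactly supported probability measures $\omega,\omega'\ne\delta_0$. As $|x|\to\infty$ in $S$, the conditional law of $Y/x$ given $X=x$ converges weakly to $\omega$.

{\rm(b)} If $a'_n/a_n\to\ell\in[0,\infty]$, then $0<\ell<\infty$. If $\ell=1$, then $r>0$, and $r$ is the largest absolute value in the support of each of $\omega$ and $\omega'$.
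\end{lemma}

\begin{proof}
By \eqref{eq:reg}, $\E[(Y/x)^n\mid X=x]\to\lambda_n$. Hence $(\lambda_n)$ is a moment sequence, and so is $(\lambda'_n)$. If $\rho_2=0$, then $\lambda_n=0$ for all $n\ge1$, which gives independence. Thus $\lambda_2,\lambda'_2>0$. Since $\lambda_{2n}\lambda'_{2n}=\rho_{2n}^2\le1$ and $\lambda'_{2n}\ge(\lambda'_2)^n$, the measure $\omega$ has compact support and is determined by its moments. The same holds for $\omega'$, and (a) follows.

Let $\tau=\lim\lambda_{2n}^{1/2n}$ and $\tau'=\lim(\lambda'_{2n})^{1/2n}$. These are the largest absolute values in the two supports. Then $r^2=\tau\tau'$ and $\ell^2=\tau/\tau'$, which proves (b).
\end{proof}

\section{Examples of Lancaster sequences}

\subsection{The Meixner margins}

Up to affine transformations, the unbounded Meixner laws \cite{L75} have the following recurrence coefficients. Here $\alpha>0$ is called the shape.
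\begin{equation}\label{eq:table}
\begin{array}{lll}
\text{normal:}& a_n^2=n,& b_n=0;\\
\text{Poisson, mean }\theta:& a_n^2=n,& b_n=n/\sqrt\theta;\\
\text{negative binomial:}& a_n^2=n(n+\alpha-1),& b_n=2hn,\quad h>1;\\
\text{gamma:}& a_n^2=n(n+\alpha-1),& b_n=2hn,\quad h=1;\\
\text{hyperbolic:}& a_n^2=n(n+\alpha-1),& b_n=2hn,\quad 0\le h<1.
\end{array}
\end{equation}
In the last three cases the variance is $\alpha$ and the skewness is $2h/\sqrt\alpha$.

For $0<c<1$, let $G(\alpha,c)$ denote the negative binomial law with masses $(1-c)^\alpha(\alpha)_kc^k/k!$, $k\ge0$. Let $G(\alpha,1)$ denote the gamma law of shape $\alpha$. In both cases the parameter $h$ equals
\[
h(c)=\frac{1+c}{2\sqrt c}.
\]
We use the following transforms, computed in \cite[Section 5]{DER} with a different sign convention:
\begin{align}
\E z^Xp_n(X)&=\Big(\frac{(\alpha)_n}{n!}\Big)^{1/2}\Big(\frac{1-c}{1-cz}\Big)^\alpha\Big(\frac{\sqrt c\,(z-1)}{1-cz}\Big)^n, &&c<1,\label{eq:gfnb}\\
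\E \e^{-sX}p_n(X)&=\Big(\frac{(\alpha)_n}{n!}\Big)^{1/2}(1+s)^{-\alpha}\Big(\frac{-s}{1+s}\Big)^n, &&c=1.\label{eq:gfgamma}
\end{align}

\subsection{The classical sequences}

The following are known to be Lancaster sequences; see \cite{K96,K98,Le} for (K1) and (K2), and Eagleson \cite{Ea} for (K3).
\begin{itemize}
\item[(K1)] For Poisson margins with means $\theta\le\theta'$: the sequence $(t^n)$, for $0\le t\le\sqrt{\theta/\theta'}$.
\item[(K2)] For margins $G(\alpha,c)$ and $G(\alpha,d)$ with $c\le d\le1$: the sequence $(t^n)$, for $0\le t\le t_0=\sqrt{c/d}$.
\item[(K3)] For two margins with the same $h$ and with shapes $\alpha\ge\beta$: the sequence $[(\beta)_n/(\alpha)_n]^{1/2}$.
\end{itemize}
Letac's conjecture asserts that (K1) and (K2) list all the extreme points for their margins.

For the margins in (K2), every Lancaster sequence satisfies
\begin{equation}\label{eq:mean}
\rho_1\le t_0 .
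\end{equation}
Indeed, $\rho_1q_1(Y)=\E[p_1(X)\mid Y]\ge-\sqrt{\alpha c}$, while the essential infimum of $q_1(Y)$ is $-\sqrt{\alpha d}$. Thus the range in (K2) is exact for single geometric sequences.

\subsection{A sequence outside the conjectured range}

We give one counterexample that can be checked directly. Take the margins $G(1,\frac12)$ and $G(1,1)$, and let $t=\frac{13}{12}t_0$. By \eqref{eq:gfnb} and \eqref{eq:gfgamma}, the signed measure with sequence $(t^n)$ assigns to the function $z^k\e^{-sy}$ the integral $[2-z+s(11+z)/12]^{-1}$. Inverting this with the generating function of the Laguerre polynomials $L_k$, we obtain
\[
\sum_{n=0}^\infty t^np_n(k)q_n(y)=\frac{24}{11}\Big(-\frac2{11}\Big)^k\e^{-x/12}L_k(x),\qquad x=\frac{156}{11}\,y.
\]
The zeros of $L_k$ are less than $4k$, so this expression can be negative only if $x<4k$. There the classical bound $|L_k(x)|\le\e^{x/2}$ shows that its modulus is at most $\frac{24}{11}(\frac2{11}\e^{5/3})^k<3$. Therefore
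\[
\rho_0=1,\qquad \rho_n=\frac14\Big(\frac{13}{12}t_0\Big)^n,\quad n\ge1,
\]
is a Lancaster sequence. Its rate exceeds $t_0$, so it is not a mixture of the sequences (K2).

\section{A necessary condition for Lancaster distributions}

The bound of Tyan and Thomas involves only $a_n$ and $a'_n$. When $a'_n/a_n\to1$, it reads $r\le1$. We now show that $b_n$ and $b'_n$ impose a further restriction. If $a'_n/a_n$ has a positive finite limit, then rescaling $Y$ makes that limit $1$.

\begin{theorem}\label{thm:main}
Suppose that $a'_n/a_n\to1$. Suppose also that there is a positive increasing sequence $s_n\to\infty$, with $s_{n+1}/s_n\to1$, for which the limits
\[
A=\lim a_n/s_n,\qquad B=\lim b_n/s_n,\qquad B'=\lim b'_n/s_n
\]
exist and are finite. Let $(X,Y)$ be a dependent pair having a Lancaster distribution with rate $r$. Then
\begin{equation}\label{eq:main}
r|B|\le|B'|\quad\text{and}\quad r|B'|\le|B|.
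\end{equation}
If, in addition, $|B|<2A$, then $|B|=|B'|$, and either $B=0$ or $r=1$.
\end{theorem}

\begin{proof}
We condition on a value of $X$ of order $s_n$ and weight the conditional law by $Q_n(Y)$. The recurrence gives the moments of the weighted law, while positivity restricts where its mass can lie.

\emph{Step 1: Points of $S$ at a prescribed scale.} Fix $N$ and put $f=N^{-1/2}\sum_{j=1}^N(\pm1)^jp_{n+j}$. Then $\|f\|=1$, and \eqref{eq:rec} gives
\[
\lim_{n\to\infty}s_n^{-1}\big\|\big(x-(B\pm2A)s_n\big)f\big\|=2A/\sqrt N .
\]
Since $N$ is arbitrary, $S$ contains points within $o(s_n)$ of $(B\pm2A)s_n$.

Call $\zeta\ne0$ \emph{accessible} if there are $x_n\in S$ with $x_n/s_n\to\zeta$. For each $\gamma>0$ there are indices $j(n)\to\infty$ with $s_{j(n)}/s_n\to\gamma$. Hence every $\zeta>0$ is accessible if $B+2A>0$, and every $\zeta<0$ is accessible if $B-2A<0$.

\emph{Step 2: The weighted law.} As $n\to\infty$ through even integers, the probability measures $t^n\omega(\mathrm dt)/\lambda_n$ concentrate at $\pm r$. Fix a subsequence of even integers along which they converge to $\theta\delta_\sigma+(1-\theta)\delta_{-\sigma}$, where $|\sigma|=r$ and $\theta>0$. All later limits are taken along this subsequence. The point $\sigma$ lies in the support of $\omega$, and
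\begin{equation}\label{eq:lamratio}
\frac{\lambda_{n+j}}{\sigma^j\lambda_n}\to M_j:=\theta+(1-\theta)(-1)^j,\qquad j\ge0 .
\end{equation}
For $-4\le j<0$ these ratios are bounded, because $|\lambda_{n+j}|\le r^{4+j}\lambda_{n-4}$ and $\lambda_n/\lambda_{n-4}\to r^4$.

Gershgorin's theorem provides a constant $C$ such that all zeros of $P_n$ and $Q_n$ lie in $[-Cs_n,Cs_n]$. Fix an accessible $\zeta$ with $\delta:=2C/(r|\zeta|)<1/5$, and choose $x_n$ accordingly. Put $W=Y/(\sigma x_n)$, and define a signed measure $\pi_n$ by
\[
\int g\dd\pi_n=\frac{\E[g(W)Q_n(Y)\mid X=x_n]}{\lambda_nP_n(x_n)}.
\]
For large $n$ the denominator is positive, and $\pi_n(\R)=1$ by \eqref{eq:reg}. Below, the constants in $O(\cdot)$ do not depend on $\zeta$, and $o(1)$ refers to $n\to\infty$ with $\zeta$ fixed.

\emph{Step 3: The moments of $\pi_n$.} Interlacing of zeros gives $|P_{n-1}(x)/P_n(x)|\le1/(|x|-Cs_n)$ for $|x|>Cs_n$. By \eqref{eq:rec}, it follows that for each fixed integer $j$,
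\begin{equation}\label{eq:Pratio}
\frac{P_{n+j}(x_n)}{x_n^jP_n(x_n)}=1-\frac{jB}{\zeta}+O(\zeta^{-2})+o(1).
\end{equation}
Iterating the recurrence for $Q_n$ gives, for $1\le i\le4$,
\[
y^iQ_n=Q_{n+i}+(b'_n+\dots+b'_{n+i-1})Q_{n+i-1}+\sum_{j=2}^{2i}O(s_n^j)\,Q_{n+i-j}.
\]
Taking conditional expectations and using \eqref{eq:lamratio} and \eqref{eq:Pratio}, we obtain
\[
\int w^i\dd\pi_n=M_i+\frac i\zeta\Big(\frac{B'}{\sigma}M_{i-1}-BM_i\Big)+O(\zeta^{-2})+o(1).
\]
Now take $g(w)=(w-1)(w+1)^3$. Since $g(\pm1)=g'(-1)=0$ and $g'(1)=8$,
\begin{equation}\label{eq:gmoment}
\int g\dd\pi_n=\frac{8\theta}{\zeta}\Big(\frac{B'}{\sigma}-B\Big)+O(\zeta^{-2})+o(1).
\end{equation}

\emph{Step 4: The location of $\pi_n$.} For large $n$ we have $Q_n(Y)=|\sigma x_n|^n\prod_{i=1}^n(W-w_i)$ with $|w_i|\le\delta$. Fix $0<\epsilon<1/5$, and put
\[
I=[-1+2\delta+2\epsilon,\,1-2\epsilon],\qquad \Pi_n=\prod_{i=1}^n(1-\epsilon-w_i).
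\]
The interval $I$ contains every $w_i$, and $n$ is even, so $\pi_n$ is nonnegative outside $I$. For $w\in I$ we have $|w-w_i|\le1-2\epsilon-w_i$, and therefore
\[
\prod_{i=1}^n|w-w_i|\le(1-\epsilon/2)^n\,\Pi_n .
\]
For $w>1-\epsilon$ the product is at least $\Pi_n$. By Lemma \ref{lem:TT}(a), the conditional probability that $W>1-\epsilon$ stays bounded away from zero, because $\sigma$ is in the support of $\omega$.

Consequently $|\pi_n|(I)=o(\pi_n(\R\setminus I))$. Since $\pi_n(\R)=1$, it follows that $|\pi_n|(I)\to0$. Outside $I$ we have $g\ge-16\epsilon-16(\delta+\epsilon)^3$. Letting $n\to\infty$ and then $\epsilon\to0$, we conclude that
\begin{equation}\label{eq:glower}
\liminf\int g\dd\pi_n\ge-16\delta^3=-O(|\zeta|^{-3}).
\end{equation}

\emph{Step 5: Conclusion.} Compare \eqref{eq:gmoment} with \eqref{eq:glower}, and let $|\zeta|\to\infty$ through accessible values of one sign. This yields
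\[
\operatorname{sgn}(\zeta)\,(B'/\sigma-B)\ge0 .
\]
If $B\ne0$, then Step 1 allows $\zeta$ to have the sign of $B$, so $r|B|\le|B'|$. That inequality is trivial if $B=0$. Exchanging $X$ and $Y$ completes the proof of \eqref{eq:main}.

If $|B|<2A$, then both signs are allowed, so $|B'|=r|B|<2A$. Exchanging $X$ and $Y$ gives $|B|=r|B'|$, and the last assertion follows.
\end{proof}

\section{Examples}

For the margins \eqref{eq:table}, we apply Theorem \ref{thm:main} with $s_n=n+1$. In this section we show that the resulting bounds are sharp.

\subsection{The gamma and negative binomial distributions}

Let the margins be $G(\alpha,c)$ and $G(\beta,d)$, where $\alpha\ge\beta>0$ and $c,d\in(0,1]$. Call a probability measure $m$ on $[0,1]$ \emph{admissible} if
\begin{equation}\label{eq:mix}
\rho_n=\Big(\frac{(\beta)_n}{(\alpha)_n}\Big)^{1/2}\int t^n\,m(\mathrm dt)
\end{equation}
is a Lancaster sequence. Put
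\[
t_*=\min\Big\{\frac{h(c)}{h(d)},\frac{h(d)}{h(c)}\Big\}.
\]
If $c<d$, then $t_*=t_0(1+d)/(1+c)$, which lies strictly between $t_0=\sqrt{c/d}$ and $1$.

\begin{theorem}\label{thm:nb}
For the margins $G(\alpha,c)$ and $G(\beta,d)$, the following hold.

{\rm(a)} Every Lancaster sequence has the form \eqref{eq:mix} for a unique $m$, and $m$ is supported in $[0,t_*]$.

{\rm(b)} For each $t_1\in(0,t_*)$ there is a finite set $F$, with $\{0,t_1\}\subset F\subset[0,t_1]$, having the following property. If a probability measure $m$ on $[0,t_1]$ has an atom at each point of $F$, then $(1-\epsilon)\delta_0+\epsilon m$ is admissible for all sufficiently small $\epsilon>0$.

{\rm(c)} The maximum rate is $t_*$. Moreover, an inequality $\sum_{n=1}^N\gamma_n\rho_n\ge0$ holds for all Lancaster sequences if and only if
\[
\sum_{n=1}^N\gamma_n\Big(\frac{(\beta)_n}{(\alpha)_n}\Big)^{1/2}t^n\ge0\qquad\text{for all }t\in[0,t_*].
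\]
\end{theorem}

The essential case of (b) is $\alpha=\beta$ and $c<d<1$, which we assume in the next two lemmas. For $0\le t\le t_*$, define the signed conditional density
\[
f_t(l\mid k)=\nu(\{l\})\sum_{n=0}^\infty t^np_n(k)q_n(l),\qquad k,l\ge0 .
\]
The series converges in $L^2(\mu\otimes\nu)$. A probability measure $m$ on $[0,t_*]$ is admissible if and only if $\int f_t(l\mid k)\,m(\mathrm dt)\ge0$ for all $k$ and $l$.

Write $\xi=t\sqrt{cd}$. The points $t_0$ and $t_*$ correspond to $\xi=c$ and to $\xi=c(1+d)/(1+c)<d$. By \eqref{eq:gfnb}, the joint generating function is
\[
\Big[\frac{(1-c)(1-d)}{(1-cz)(1-dw)-\xi(1-z)(1-w)}\Big]^\alpha .
\]
Extracting the coefficient of $z^k$, we obtain
\begin{equation}\label{eq:cond}
\sum_{l=0}^\infty f_t(l\mid k)\,w^l=H_t(w)\,g_t(w)^k,
\end{equation}
where
\[
H_t(w)=\Big(\frac{1-u}{1-uw}\Big)^\alpha,\qquad
g_t(w)=\frac{c-\xi+(\xi-cd)w}{c(1-\xi)(1-uw)},\qquad u=\frac{d-\xi}{1-\xi}\in(0,1).
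\]
Note that $H_t(1)=g_t(1)=1$. Put $\kappa_t(w)=wg_t'(w)/g_t(w)$. Differentiation gives
\begin{equation}\label{eq:cumulants}
\kappa_t(1)=\frac{\xi(1-c)}{c(1-d)},\qquad
\kappa'_t(1)=\kappa_t(1)\,\frac{c(1+d)-\xi(1+c)}{c(1-d)}.
\end{equation}
These are the mean and the variance of $f_t(\cdot\mid k)$ per unit of $k$, as $k\to\infty$. The variance is positive for $0<t<t_*$ and vanishes at $t_*$.

For $t\ge t_0$ we also write
\begin{equation}\label{eq:mobius}
g_t(w)=\frac{(1-u)(w-v)}{(1-v)(1-uw)},\qquad
\kappa_t(w)=\frac{1-uv}{(1-v/w)(1-uw)},\qquad v=\frac{\xi-c}{\xi-cd}.
\end{equation}
The ratio $v/u$ increases strictly from $0$ at $t_0$ to $1$ at $t_*$. For $\sqrt{v/u}<R<1/u$, the function $\kappa_t(R)$ is strictly increasing. For such $R$, writing $|g_t|^2$ as a linear fractional function of $\cos(\arg w)$ shows that
\begin{equation}\label{eq:maxmod}
\max_{|w|=R}|g_t(w)|=g_t(R).
\end{equation}

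We first show that the negative part of $f_t$ is exponentially small.

\begin{lemma}\label{lem:neg}
Let $t_1\in(0,t_*)$. There are constants $C<\infty$ and $\theta\in(0,1)$ such that, for all $t\le t_1$ and all $k,l\ge0$,
\[
f_t(l\mid k)\ge-C\theta^k,\qquad\text{and}\qquad f_t(l\mid k)\ge0\ \text{ if }\ l\ge\kappa_{t_1}(1)k+C .
\]
\end{lemma}

\begin{proof}
For $t\le t_0$ we have $f_t\ge0$ by (K2), so let $t\in[t_0,t_1]$. Choose one $R<1$ with $R^2>v/u$ throughout this interval. Fix $k$ and write $f_l=f_t(l\mid k)$. Logarithmic differentiation of \eqref{eq:cond} gives
\[
u(l+\alpha-1)f_{l-1}+v(l+1)f_{l+1}=\big[(1+uv)l+\alpha uv-(1-uv)k\big]f_l .
\]
The function \eqref{eq:cond} is $(1-uw)^{-\alpha-k}$ times a polynomial that is positive at $w=1/u$. Hence $f_l>0$ for large $l$, and $f_{l+1}/f_l\to u<1/R$.

Suppose that $l\ge1$ and $0<f_{l+1}\le f_l/R$. The recurrence then gives $f_{l-1}\ge Rf_l>0$, provided that
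\[
(1-v/R)(1-uR)\,l\ge(1-uv)k+v/R+uR(\alpha-1).
\]
By backward induction, $f_l>0$ for $l\ge\kappa_t(R)k+C_1$, where $C_1$ is independent of $t$ and $k$. Since $\kappa_t(R)<\kappa_t(1)\le\kappa_{t_1}(1)$, this proves the second assertion.

For $l<\kappa_t(R)k+C_1$, Cauchy's estimate and \eqref{eq:maxmod} give
\[
|f_l|\le R^{-C_1}\big(g_t(R)R^{-\kappa_t(R)}\big)^k .
\]
The quantity in parentheses is less than $1$, because
\[
-\log g_t(R)=\int_R^1\kappa_t(w)\,\frac{\mathrm dw}{w}>\kappa_t(R)\log\frac1R .
\]
It is continuous in $t$, so we may take $\theta$ to be its maximum over $[t_0,t_1]$.
\end{proof}

Next we show that $f_t$ is comparatively large near its mean. We use the saddle-point method for large powers \cite[Chapter VIII]{FS}; for its use with coefficients of mixed sign, compare De Angelis \cite{DeA}.

\begin{lemma}\label{lem:pos}
Let $t\in[0,t_*)$ and $\eta>0$. There is an $\epsilon>0$ such that $f_t(l\mid k)\ge\e^{-\eta k}$ whenever $k$ is sufficiently large and $|l/k-\kappa_t(1)|<\epsilon$.
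\end{lemma}

\begin{proof}
For $t=0$ this follows from $f_0(l\mid k)=(1-d)^\alpha(\alpha)_ld^l/l!$. Let $t>0$. By \eqref{eq:cumulants}, $\kappa'_t>0$ near $1$. For $l/k$ near $\kappa_t(1)$ we may therefore choose $R$ near $1$ with $\kappa_t(R)=l/k$. Then
\[
\log\frac{g_t(R\e^{\im\vartheta})}{g_t(R)}=\frac{\im l\vartheta}{k}-\tfrac12R\kappa'_t(R)\vartheta^2+O(|\vartheta|^3).
\]
The function $|g_t(R\e^{\im\vartheta})|^2$ is linear fractional in $\cos\vartheta$, hence monotone on $[0,\pi]$. By the expansion, it is strictly decreasing there. Laplace's method, applied to Cauchy's integral over $|w|=R$, gives
\[
f_t(l\mid k)=(1+o(1))\,\frac{H_t(R)\,g_t(R)^kR^{-l}}{\sqrt{2\pi kR\kappa'_t(R)}}
\]
as $k\to\infty$, uniformly for $R$ near $1$. Since $g_t(R)R^{-\kappa_t(R)}\to1$ as $R\to1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nb}]
(a) Independence corresponds to $m=\delta_0$. Otherwise, normalize the margins as in \eqref{eq:table}, so that $\lambda'_n=\rho_n[(\alpha)_n/(\beta)_n]^{1/2}$. Then \eqref{eq:mix} holds with $m=\omega'$. This measure is the limiting conditional law of $X/y$ as $y\to+\infty$. It is supported in $[0,\infty)$ because $X$ is bounded below. Theorem \ref{thm:main}, with $B=2h(c)$ and $B'=2h(d)$, gives $r\le t_*$. Now apply Lemma \ref{lem:TT}(b).

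(b) Suppose first that $\alpha=\beta$ and $c<d<1$. Take $C$ and $\theta$ from Lemma \ref{lem:neg}, and choose $\eta>0$ with $\e^{-\eta}>\theta$. The open intervals supplied by Lemma \ref{lem:pos} for $t\in[0,t_1]$ cover $[0,\kappa_{t_1}(1)]$. Let $F$ consist of $0$, $t_1$, and the values of $t$ in a finite subcover. For large $k$, this subcover also covers $[0,\kappa_{t_1}(1)+C/k]$.

Let $m$ have mass at least $m_0>0$ at each point of $F$. For large $k$ and $l<\kappa_{t_1}(1)k+C$, the two lemmas give
\[
\int f_t(l\mid k)\,m(\mathrm dt)\ge m_0\e^{-\eta k}-C\theta^k>0 .
\]
For $l\ge\kappa_{t_1}(1)k+C$ the integral is nonnegative for every $k$. It is therefore negative at only finitely many points $(k,l)$. Since $f_0>0$ everywhere, $(1-\epsilon)\delta_0+\epsilon m$ is admissible for small $\epsilon$.

Next let $\alpha=\beta$ and $c<d=1$. Choose $d'\in(c,1)$ with $t_1/\sqrt{d'}<h(d')/h(c)$. Apply the case just proved to $G(\beta,c)$ and $G(\beta,d')$, with endpoint $t_1/\sqrt{d'}$. Then use the product rule with $(d')^{n/2}$, which is a Lancaster sequence for $G(\beta,d')$ and $G(\beta,1)$ by (K2). This multiplies the mixing variable by $\sqrt{d'}$, as required.

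For equal shapes, the case $c>d$ follows by symmetry, and the case $c=d$ follows from (K2). For $\alpha>\beta$, apply the result to $G(\beta,c)$ and $G(\beta,d)$, and use the product rule with (K3).

(c) Take a countable mixture of admissible measures from (b), with $t_1\uparrow t_*$. Its rate is $t_*$. The stated polynomial condition is sufficient by (a). For necessity, apply (b) to measures $m$ tending to $\delta_{t_1}$, and note that the mass at $0$ contributes nothing to $\rho_n$ for $n\ge1$.
\end{proof}

\subsection{The extreme points}

\begin{corollary}\label{cor:ext}
Let $\alpha=\beta$ and $c<d\le1$. For each $t_1\in(t_0,t_*)$ there is an extreme Lancaster sequence of rate $t_1$ whose mixing measure has finite support. None of these sequences is geometric.
\end{corollary}

\begin{proof}
The admissible measures supported in the set $F$ of Theorem \ref{thm:nb}(b) form a compact, finite-dimensional face of the set of all admissible measures. Some member of this face has an atom at $t_1$, and hence so does one of its extreme points. By \eqref{eq:mean}, that extreme point is not $\delta_{t_1}$.
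\end{proof}

This disproves Letac's conjecture in both cases that involve negative binomial margins. For two negative binomial margins, the conjecture cannot be repaired by allowing mixtures of a bounded number of geometric sequences.

\begin{proposition}\label{prop:atoms}
Let $\alpha=\beta$ and $c<d<1$. For each $N$ there is a $t_N<t_*$ such that every finitely supported admissible measure with an atom in $(t_N,t_*]$ has at least $N$ atoms. In particular, there are extreme points with arbitrarily many atoms.
\end{proposition}

\begin{proof}
Fix $s\in(t_0,t_*)$. We find $s'\in(s,t_*)$ such that a finitely supported admissible measure with an atom in $(s',t_*]$ also has an atom in $(s,s']$. Iterating this statement proves the proposition.

Choose a nondegenerate compact interval $J\subset(\kappa_s(1),\kappa_{t_*}(1))$; note that $\kappa_s(1)>1$ by \eqref{eq:mobius}. We consider $l=\kappa k+O(1)$ with $\kappa\in J$. For a fixed $R>1$ close to $1$, we have
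\[
\theta:=\max_{t\le s}g_t(R)R^{-\min J}<1 .
\]
Hence $f_t(l\mid k)=O(\theta^k)$ for $t\le s$. This follows from \eqref{eq:cond} by nonnegativity if $t\le t_0$, and by \eqref{eq:maxmod} if $t>t_0$.

For $t>t_0$, put $R_t=\sqrt{v/u}$ and $\varrho=\sqrt{uv}$. By \eqref{eq:mobius}, $g_t$ is a multiple of a Blaschke factor on the circle $|w|=R_t$:
\[
g_t(R_t\e^{\im\vartheta})=g_t(R_t)\e^{\im\varphi(\vartheta)},\qquad
\varphi'(\vartheta)=\frac{1-\varrho^2}{|1-\varrho\e^{\im\vartheta}|^2}.
\]
As $t\to t_*$, we have $R_t\to1$ and $\varphi'(0)\to\kappa_{t_*}(1)$, while $\varphi'(\pi)<1$. We can therefore choose $s'$ so that, for all $t\in(s',t_*]$ and $\kappa\in J$,
\[
\varphi'(\pi)<\kappa<\varphi'(0)\qquad\text{and}\qquad g_t(R_t)R_t^{-\kappa}>\theta .
\]
Let $\vartheta_0\in(0,\pi)$ solve $\varphi'(\vartheta_0)=\kappa$. Cauchy's integral over $|w|=R_t$ has exactly two stationary points, $\pm\vartheta_0$, and both are nondegenerate. The method of stationary phase gives
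\begin{equation}\label{eq:osc}
f_t(l\mid k)=k^{-1/2}g_t(R_t)^kR_t^{-l}\big[D\cos\big(k\varphi(\vartheta_0)-l\vartheta_0+\chi\big)+o(1)\big],
\end{equation}
where $D>0$ and $\chi$ depend only on $t$ and $\kappa$.

Suppose that a finitely supported $m$ has atoms in $(s',t_*]$ but none in $(s,s']$. The radii $R_t$ of its atoms in $(s',t_*]$ are distinct. We can thus choose $\kappa\in J$ so that their growth rates $g_t(R_t)R_t^{-\kappa}$ are distinct. Consider the atom with the largest growth rate. For each $k$, some $l=\kappa k+O(1)$ makes its cosine in \eqref{eq:osc} at most $-\cos(\vartheta_0/2)<0$. All other atoms contribute exponentially less. The mixture is therefore negative at $(k,l)$ for large $k$, so $m$ is not admissible.
\end{proof}

\subsection{All pairs of unbounded Meixner margins}

\begin{theorem}\label{thm:all}
Let both margins belong to the list \eqref{eq:table}. A dependent Lancaster distribution exists in exactly the following cases, and the maximum rate is as shown.
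\[
\begin{array}{ll}
\text{Margins}&\text{Maximum rate}\\ \hline
\text{both normal}&1\\
\text{both Poisson, with means }\theta\le\theta'&\sqrt{\theta/\theta'}\\
\text{each gamma or negative binomial, with }h\ge h'\ge1\quad&h'/h\\
\text{both hyperbolic, with }h=h'&1
\end{array}
\]
For Poisson margins, the Lancaster sequences are exactly the moment sequences of probability measures on $[0,\sqrt{\theta/\theta'}]$. For hyperbolic margins with $h=h'>0$, every dependent Lancaster distribution has rate $1$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:TT}(b) excludes pairing a normal or Poisson margin with a margin of the other three types. For a normal and a Poisson margin we have $B=0\ne B'$, and \eqref{eq:main} contradicts $r>0$. For two normal margins, take $X=Y$.

For two Poisson margins, $\lambda_n=\rho_n$ and $\omega$ is supported in $[0,r]$. Theorem \ref{thm:main} gives $r\le\sqrt{\theta/\theta'}$, and (K1) gives the converse.

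The third line is Theorem \ref{thm:nb}(c). In the remaining cases $A=1$, and we may assume that $B=2h<2$. The last assertion of Theorem \ref{thm:main} gives $h=h'$, and also $r=1$ if $h>0$. Conversely, if $h=h'$, then (K3) has rate $1$.
\end{proof}

In particular, Letac's conjecture is true for Poisson margins. For identical symmetric hyperbolic margins, an earlier nonexistence result concerns the geometric sequences $(t^n)$ with $0<t<1$; see Lai and Vere-Jones \cite{LV} and \cite{Le}.

\subsection{Distance correlation coefficients}

\begin{theorem}\label{thm:dcor}
Let $(X,Y)$ have a Lancaster distribution in which each margin is gamma, Poisson, or negative binomial, with arbitrary parameters. Then
\begin{equation}\label{eq:bounds}
\tfrac1{12}\rho_1\le\mathcal R(X,Y)\le\rho_1 .
\end{equation}
If the margins are identical, then $\frac1{12}$ may be replaced by $\frac12$.

For margins $G(\alpha,c)$ and $G(\beta,d)$ with $\alpha\ge\beta$, normalized as in \eqref{eq:table}, and with mixing measure $m$,
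\begin{equation}\label{eq:dcov}
\V^2(X,Y)=\frac1{\pi^2}\int_{\R^2}\Big|\Phi\Big(\frac1{zz'}\Big)-1\Big|^2\big(1-|z|^{-2}\big)^\alpha\big(1-|z'|^{-2}\big)^\beta\dd x\dd y,
\end{equation}
where $z=h(c)+\im x$, $z'=h(d)+\im y$, and $\Phi(\zeta)=\int(1-t\zeta)^{-\beta}m(\mathrm dt)$.
\end{theorem}

\begin{proof}
We begin with the margins $G(\alpha,c)$ and $G(\beta,d)$, and write $h=h(c)$. As in \cite{DER}, put $\mathcal P_n(s)=\E\e^{\im sX}p_n(X)$, and define $\mathcal Q_n$ similarly. Expansion in $L^2$ gives
\begin{equation}\label{eq:cf}
\psi_{X,Y}(s,s')-\psi_X(s)\psi_Y(s')=\sum_{n\ge1}\rho_n\mathcal P_n(s)\mathcal Q_n(s').
\end{equation}

\emph{The integral formula.} If $c<1$, the normalized variable $X$ has lattice span $2\delta$, where $\delta=\sqrt{h^2-1}$; in this case set $x=\delta\cot(\delta s)$. If $c=1$, set $x=1/s$. Then \eqref{eq:gfnb}, \eqref{eq:gfgamma}, and Parseval's identity give
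\[
\mathcal P_n(s)=\Big(\frac{(\alpha)_n}{n!}\Big)^{1/2}\psi_X(s)\,(-z)^{-n},\qquad
|\psi_X(s)|^2=(1-w)^\alpha,\qquad w=|z|^{-2}.
\]
The image of $\mathrm ds/s^2$ under $s\mapsto x$ is Lebesgue measure. For $c<1$, this follows from the identity $\sum_{j\in\mathbb Z}(s+j\pi/\delta)^{-2}=\delta^2/\sin^2(\delta s)$. Substituting \eqref{eq:mix} into \eqref{eq:cf} and summing the binomial series proves \eqref{eq:dcov}.

\emph{The upper bound.} For $j,k\ge1$, put $\mathcal A_{jk}=\pi^{-1}\int\mathcal P_j(s)\mathcal P_k(-s)\dd s/s^2$, and define $\mathcal B_{jk}$ similarly. These are real positive semidefinite matrices. Integration by parts and the inequality $x^2w\le1-w$ give
\begin{equation}\label{eq:trace}
\begin{split}
\operatorname{tr}\mathcal A&=\frac1\pi\int_\R\big(1-(1-w)^\alpha\big)\dd x=\frac{2\alpha}\pi\int_\R x^2w^2(1-w)^{\alpha-1}\dd x\\
&\le\frac{2\alpha}\pi\int_\R w(1-w)^\alpha\dd x=2\mathcal A_{11}\le\frac{2\alpha}h .
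\end{split}
\end{equation}
Since both traces are finite, the Cauchy--Schwarz inequality justifies integrating the squared modulus of \eqref{eq:cf} term by term. This gives the series of \cite{DER},
\[
\V^2(X,Y)=\sum_{j,k\ge1}\rho_j\rho_k\mathcal A_{jk}\mathcal B_{jk},\qquad \V^2(X,X)=\sum_{j,k\ge1}\mathcal A_{jk}^2 .
\]
By \eqref{eq:mix}, $0\le\rho_n\le\rho_1$ for $n\ge1$. The Cauchy--Schwarz inequality now yields $\mathcal R\le\rho_1$.

\emph{Identical margins.} Here $\V(X,Y)\ge\rho_1\mathcal A_{11}$, while $\V(X,X)\le\operatorname{tr}\mathcal A\le2\mathcal A_{11}$. Hence $\mathcal R\ge\rho_1/2$.

\emph{The general lower bound.} We have
\[
\Phi(\zeta)-1=\beta\zeta\int t\int_0^1(1-\tau t\zeta)^{-\beta-1}\dd\tau\,m(\mathrm dt).
\]
If $|\zeta|\le1/(4(\beta+1))$, the inner integrand has modulus at least $\e^{-1/4}$, and its argument is at most $\arcsin\frac14$ in absolute value. Taking real parts in the integral, and using $\beta\int t\,m(\mathrm dt)=\rho_1\sqrt{\alpha\beta}$, we obtain
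\[
|\Phi(\zeta)-1|^2\ge\tfrac{15}{16}\e^{-1/2}\alpha\beta\rho_1^2|\zeta|^2 .
\]

Put $M=\max\{h(c),2\sqrt{\alpha+1}\}$ and $M'=\max\{h(d),2\sqrt{\beta+1}\}$. Restrict \eqref{eq:dcov} to the region $|z|\ge M$, $|z'|\ge M'$. There the last estimate applies to $\zeta=1/(zz')$, and each of the two weight factors is at least $\e^{-1/4}$. Also $\int_{|z|\ge M}|z|^{-2}\dd x\ge2/M$. Consequently,
\[
\V^2(X,Y)\ge\frac{15\rho_1^2}{4\e\pi^2}\,\frac\alpha M\,\frac\beta{M'} .
\]

The quantity $\V(X,X)$ is at most the standard deviation of $X$ \cite{ERV}. Together with \eqref{eq:trace}, this gives $\V(X,X)\le\min\{\sqrt\alpha,2\alpha/h\}$. Since $h\ge1$ and $\sqrt{\alpha+1}\min\{\alpha^{-1/2},2\}\le\sqrt5$, it follows that $\V(X,X)\le2\sqrt5\,\alpha/M$. The analogous bound holds for $Y$. Therefore
\[
\mathcal R^2(X,Y)\ge\frac{3\rho_1^2}{16\e\pi^2}\ge\frac{\rho_1^2}{144}.
\]

\emph{Poisson margins.} If exactly one margin is Poisson, then $X$ and $Y$ are independent by Theorem \ref{thm:all}. If both are Poisson, that theorem provides a mixing measure $m$ on $[0,\sqrt{\theta/\theta'}]$. By (K2), the same $m$ is admissible for $G(\alpha,\theta/\alpha)$ and $G(\alpha,\theta'/\alpha)$ when $\alpha>\theta'$. As $\alpha\to\infty$, the generating functions show that these laws converge to the given law, with bounded moments of every order. Their distance correlations therefore converge, and the bounds pass to the limit.
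\end{proof}

\section{Summary and conclusions}

For margins whose recurrence coefficients grow regularly on a common scale, the diagonal coefficients restrict a Lancaster sequence in a way that the Tyan--Thomas condition does not detect. The resulting bound on the rate is sharp for all pairs of unbounded Meixner margins. Letac's conjecture is true for Poisson margins and false in its other two cases. For gamma and negative binomial margins, we have also found every homogeneous linear inequality in $\rho_1,\rho_2,\dots$ that involves finitely many terms, and one integral formula for all the distance covariances.

We have not listed all the extreme points for the margins $G(\alpha,c)$ and $G(\beta,d)$ with $c\ne d$, or for hyperbolic margins with $h=h'$. For two different negative binomial margins of the same shape, Proposition \ref{prop:atoms} shows that any such list must contain mixtures of arbitrarily many geometric sequences. We do not claim that the lower constants in Theorem \ref{thm:dcor} are optimal.

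\end{document}
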